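# Herding with Hidden Variables Can Persistently Fail to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding replaces the parameters of a random field by a deterministic dynamical system, and replaces expectations by time averages. It has been conjectured that this system forgets its initial condition and so defines a sampling distribution. We show that with hidden variables the conjecture fails in a way that small perturbations cannot repair. For almost every distribution on three visible patterns we construct an open set of feature tables, and an open set of initial weights, such that from almost all of these weights the pseudo-samples have no limiting distribution. The frequency of an event in the hidden variable swings forever between 0 and nearly 1, although the moments are matched at rate $O(1/T)$. On finite datasets the same models are statistically inconsistent: as data accumulate, the distribution that herding produces keeps jumping between two nearly disjoint ones.

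## 1 Introduction

Herding was introduced by Welling for fully observed random fields [12] and extended to partially observed ones in [13]. Its weights never converge. Predictions, hidden representations and learned "rates" are all averages along a trajectory.

The known guarantee is that the average features of the pseudo-samples and the average imputed features of the data differ by $O(1/T)$ after $T$ steps [13, 8]. Without hidden variables the second average is a constant, so the first converges. With hidden variables both averages move, and the guarantee does not say that either has a limit. Welling observed an apparently unique attractor in simulations. He asked whether it is unique, whether it is fractal, and whether it carries a unique or ergodic invariant measure [13, Sec. 4]. He also conjectured that the initial weights affect the burn-in but not the sampling distribution [13, Sec. 8]. The conjecture is repeated in [5].

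An isolated counterexample would say little. Herding is a piecewise translation, and the known pathologies of such maps require finely tuned parameters. Interval translation maps can have Cantor attractors [3] and several ergodic measures [4], but in the family of [4] these parameters form a null set. The well-behaved "finite type" maps contain an open dense set of all interval translation maps [7]. In dimension $d$, Volk proved that almost every piecewise translation with $d+1$ pieces is of finite type and has convergent frequencies almost everywhere [11]. Earlier doubts about herding mostly concerned which distribution it produces [2]. The question here is whether a *typical* herding system produces one at all.

We show that it need not. We find a nonempty open set in the joint space of feature tables, data distributions and initial weights, in which the time averages diverge almost everywhere. Every entry of the feature table may be perturbed independently. The models have three visible patterns and one hidden variable with many values.

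Divergence of time averages on a set of positive volume is called historic behavior, and Takens asked whether it can be persistent in smooth dynamics [10]; see [9, 6] for results in that direction. These use expansion or contraction, and herding has neither. Our source of oscillation is a competition between close approaches of two rotation orbits. A related competition drives the flows with two stopping points studied in [1]. The main work is to make the competition survive an arbitrary small change of the features, and this is where we use the hidden variables.

## 2 Herding

Let $x\in X$ be visible and $z\in Z$ hidden, with $X$ and $Z$ finite. A *feature table* is a map $g:X\times Z\to\mathbb R^d$. The *score* of a state is $\langle w,g(x,z)\rangle$, the negative of its energy. Let $p_x$ be the frequency of pattern $x$ in the data. A finite dataset has rational $p$, and general $p$ is the population limit. With the unit vectors $e_x$ of $\mathbb R^X$, put
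$$c^\sigma=p-e_\sigma .$$
One step of herding [13, Eqns. 9–11] is

$$z_x=\arg\max_z\,\langle w,g(x,z)\rangle\quad\text{for all }x, \tag{1}$$
$$\sigma=\arg\max_x\,\langle w,g(x,z_x)\rangle, \tag{2}$$
$$w\leftarrow w+\sum_x c^\sigma_x\,g(x,z_x). \tag{3}$$

The pseudo-sample is $s=(\sigma,z_\sigma)$. Ties are broken by a fixed ordering. We write $\hat P_T$ for the empirical distribution of the first $T$ pseudo-samples. We call $p$ *generic* if its entries are linearly independent over $\mathbb Q$, which holds for almost every $p$.

**Theorem:** Let $X=\{1,2,3\}$, let $p^\circ$ be a distribution on $X$ with positive entries, and let $0<\varepsilon<1$. There exist a finite set $Z$, a dimension $d$, a neighborhood $\Pi$ of $p^\circ$, a nonempty open set $\mathcal G\subset(\mathbb R^d)^{X\times Z}$, a nonempty open set $U\subset\mathbb R^d$, an event $Z_1\subset Z$, and distributions $\pi_1,\pi_2$ on $Z$ with
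$$\pi_1(Z_1)\ge1-\varepsilon,\qquad \pi_2(Z_1)=0,$$
such that the following holds for every $g\in\mathcal G$ and every generic $p\in\Pi$.

**(a)** For almost every $w_0\in U$ the weights stay bounded, and the set of limit points of $\hat P_T$ is the whole segment from $p\otimes\pi_1$ to $p\otimes\pi_2$. Neither the average features of the pseudo-samples nor the average imputed features of the data converge.

**(b)** Let $p^{(n)}\to p$ be the frequencies of any sequence of finite datasets. For almost every $w_0\in U$ and each $j\in\{1,2\}$, there are infinitely many $n$ for which herding on dataset $n$, started at $w_0$, satisfies $\hat P_T\to p^{(n)}\otimes\pi_j$.

Part (a) says that the two limits which are equated in the ergodicity result of [13, Prop. 1] can both fail to exist. Their difference is still $O(1/T)$, because it equals $(w_T-w_0)/T$. Part (b) applies almost surely to a growing i.i.d. sample from $p$.

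Section 3 shows that two rotations which race each other have no average speeds. Section 4 gives a rule that enforces such a race even after it is perturbed. Sections 5 and 6 build an open set of herding systems that execute this rule. Section 7 completes the proof.

## 3 Racing Rotations

Let $\mathbb T$ be a flat torus with Haar probability measure $|\cdot|$, and let $\rho(a)$ be the distance from $a$ to $0$. On the circle $\mathbb R/\mathbb Z$ we also allow $\rho(a)$ to be the representative of $a$ in $(0,1]$.

Fix $0<\kappa\le1$. An *$\alpha$-race* is a sequence of pairs $(a,b)\in\mathbb T\times\mathbb T$ in which each move adds $\alpha$ to exactly one entry, subject to

$$a\text{ moves only if }\rho(a)\ge\kappa\rho(b),\qquad b\text{ moves only if }\rho(b)\ge\kappa\rho(a). \tag{4}$$

An entry that lands very close to $0$ must therefore wait until the other comes comparably close.

**Lemma 1:** Suppose the multiples of $\alpha$ are dense in $\mathbb T$.

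(a) For almost every starting point, in every $\alpha$-race the fraction of moves made by $a$ has lower limit 0 and upper limit 1.

(b) Let $\alpha_n\to\alpha$ be elements of finite order. For almost every starting point there are infinitely many $n$ such that $a$ moves only finitely often in every $\alpha_n$-race. The same holds for $b$.

**Proof:** The level sets of $\rho$ are null. Moreover, $\{\rho<t\}$ is covered by $C$ translates of $\{\rho<\kappa t\}$, with $C$ independent of $t$.

(a) Fix an integer $m$ and define
$$A_n=\Big\{a:\min_{0\le i<n}\rho(a+i\alpha)<\kappa t_n\Big\},\qquad B_n=\Big\{b:\min_{0\le i<mn}\rho(b+i\alpha)\ge t_n\Big\},$$
where $t_n>0$ is chosen so that $|B_n|=1/2$. Density of the multiples of $\alpha$ gives $t_n\to0$. The complement of $B_n$ is covered by $Cm$ translates of $A_n$, so $|A_n|\ge 1/(2Cm)$.

Translating $A_n$ or $B_n$ by $\alpha$ changes it by a set of measure at most $2|\{\rho<t_n\}|$, which tends to 0. Every weak $L^2$ limit of their indicator functions is thus invariant under the ergodic rotation by $\alpha$, and hence constant. Along a subsequence, the indicator of $A_n\times B_n$ converges weakly to a positive constant. A measurable set that misses $A_n\times B_n$ for all $n\ge n_0$ must then be null. So almost every starting point lies in $A_n\times B_n$ for infinitely many $n$.

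For such an $n$ we have $\rho(b)\ge t_n$ at each of the first $mn$ moves. After fewer than $n$ moves of its own, $a$ would have $\rho(a)<\kappa t_n$, and (4) would hold it there. So $a$ makes fewer than $n$ of the first $mn$ moves. Now let $m\to\infty$, and then exchange the roles of $a$ and $b$.

(b) Define $A_n$ and $B_n$ with both minima taken over the whole finite orbit under $\alpha_n$. Now $|A_n|\ge1/(2C)$. Both sets are invariant under $\alpha_n$, so their weak limits are invariant under $\alpha$. As before, almost every starting point lies in $A_n\times B_n$ for infinitely many $n$. For these $n$, the entry $a$ can never move past the point of its orbit where $\rho$ is smallest. ∎

A race already occurs in a very small model. Take a mixture of two Bernoulli variables, with $x\in\{0,1\}$, $z\in\{1,2\}$ and features $g_k(x,z)=x\,\mathbb 1[z=k]$. Let $x=1$ have irrational frequency $p$. Herding adds $p-\mathbb 1[w_k>0]$ to the larger weight $w_k$ and leaves the other alone. On the invariant square $(p-1,p]^2$, the numbers $w_k+1-p$ run a race with $\kappa=1$. The frequencies of the two components therefore diverge from almost every point of the square.

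This example is fragile. Give the two weights stepsizes $\eta_1>\eta_2$ and start them in the correspondingly scaled intervals. The first weight stops forever once it falls below $\eta_2(p-1)$, so it moves only finitely often and the frequencies converge. The race depended on two intervals having the same lower endpoint. We next replace this coincidence by one that cannot be perturbed away.

## 4 A Stable Switching Rule

From now on $X=\{1,2,3\}$ and $\mu=\frac12\min_xp^\circ_x$. We only consider distributions with all $p_x\ge\mu$. Let
$$R=\Big\{a\in\mathbb R^3:\sum_xa_x=0\Big\},\qquad Q=\{a\in R: a_x\ge-1+\mu/2\ \text{ for all }x\}.$$
The set $Q$ is a compact triangle, and each $c^\sigma$ lies in $R$.

A *switching rule* acts on two *registers* $r=(a,b)\in R\times R$. It consists of a finite set $B$, affine functions $f_{x,\beta}(r)$ for $x\in X$ and $\beta\in B$, and a labeling $j:B^3\times X\to\{1,2\}$. In one move,

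1. each $x$ picks $\beta_x$ maximizing $f_{x,\beta}(r)$;
2. $\sigma$ maximizes $f_{x,\beta_x}(r)$ over $x$;
3. $c^\sigma$ is added to $a$ if $j(\beta_1,\beta_2,\beta_3,\sigma)=1$, and to $b$ otherwise.

Ties may be broken in any way. A *$\delta$-perturbation* of the rule changes the coefficients of each $f_{x,\beta}$ by at most $\delta$ and keeps the labeling.

**Proposition 1:** There are a switching rule and constants $\delta,\kappa_0>0$ such that every $\delta$-perturbation has the following properties.

(i) It maps $Q\times Q$ into itself.

(ii) There is a point $(a^*,b^*)$, independent of $p$ and with $\|a^*\|,\|b^*\|\le\mu/4$, such that on $Q\times Q$
$$a\text{ moves only if }\|a-a^*\|\ge\kappa_0\|b-b^*\|,\qquad b\text{ moves only if }\|b-b^*\|\ge\kappa_0\|a-a^*\|.$$

The idea is a dimension count. The three choices $\beta_x$ supply three hyperplanes, and the choice between $\sigma=1$ and $\sigma=2$ supplies a fourth. Four independent hyperplanes in the four-dimensional space $R\times R$ still meet after a perturbation. They also carry just enough information to recognize when one register is much smaller than the other.

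**Proof:** *Four linear forms.* Let $E\subset\mathbb R^4$ be the plane spanned by $(1,1,1,1)$ and $(1,2,3,4)$. Every nonzero vector of $E$ or of $E^\perp$ has at least three nonzero coordinates. Orthogonal vectors in a common closed orthant have disjoint supports. Hence no closed orthant meets both $E\setminus\{0\}$ and $E^\perp\setminus\{0\}$. Give a closed orthant label 1 if it meets $E\setminus\{0\}$, and label 2 otherwise.

Choose isomorphisms $A:R\to E$ and $A':R\to E^\perp$, both with fourth coordinate $a\mapsto a_1-a_2$. Put $(\ell_1,\dots,\ell_4)(a,b)=Aa+A'b$. These four forms are linearly independent. Let $\nu=\mu/20$ and
$$\ell_4'=\ell_4+\eta\,(|\ell_1|-|\ell_2|).$$
By compactness and homogeneity we can take $\eta>0$ so small that $\eta|\ell_x|\le\nu$ on $Q\times Q$ and

> $(*)$ the vector $(\ell_1,\ell_2,\ell_3,\ell_4')$ lies in no closed orthant of label 2 at any point $(a,0)\ne0$, and in no closed orthant of label 1 at any point $(0,b)\neq0$.

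*The rule.* Let $\Gamma\subset R$ be a finite grid that contains $0$ and comes within distance $\nu$ of every point of $Q$. Let $B=\Gamma\times\Gamma\times\{\pm1\}$. For $\beta=(\hat a,\hat b,\theta)$ define
$$f_{x,\beta}(a,b)=a_x+b_x-5\nu\,\mathbb 1[x=3]+\theta\eta\,\ell_x(a,b)+2\langle\hat a,a\rangle-\|\hat a\|^2+2\langle\hat b,b\rangle-\|\hat b\|^2 .$$
Each $x$ thus picks nearest grid points and the sign $\theta_x$ of $\ell_x$. Then $\sigma$ maximizes
$$a_x+b_x-5\nu\,\mathbb 1[x=3]+\eta|\ell_x|. \tag{5}$$
The label is read from the grid points $\hat a,\hat b$ of $\beta_1$.

- If exactly one is nonzero, its register moves.
- If both are nonzero, $a$ moves when $\hat a_\sigma\ge\hat b_\sigma$, and $b$ moves otherwise.
- If both are zero, we use the label of the orthant with signs $(\theta_1,\dots,\theta_4)$, where $\theta_4=+1$ if $\sigma=1$ and $\theta_4=-1$ otherwise.

*Proof of (i).* Some coordinate of $a+b$ is nonnegative, so (5) gives $a_\sigma+b_\sigma\ge-6\nu$. For small $\delta$, a perturbed rule satisfies $a_\sigma+b_\sigma\ge-7\nu$ and $\|a-\hat a\|,\|b-\hat b\|\le2\nu$.

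Suppose $a$ moves. Then $\hat b=0$ or $\hat a_\sigma\ge\hat b_\sigma$, and either case gives $a_\sigma\ge-9\nu>-\mu/2$. The move lowers $a_\sigma$ by at most $1-\mu$ and raises the other coordinates. So $a$ stays in $Q$. The argument for $b$ is the same.

*Proof of (ii).* For a perturbed rule, let $\tilde f_x^\pm$ be the functions with $\beta=(0,0,\pm1)$. Set
$$\tilde\ell_x=\frac{\tilde f_x^+-\tilde f_x^-}{2\eta}\quad(x=1,2,3),\qquad \tilde\ell_4=\frac{\tilde f_1^++\tilde f_1^--\tilde f_2^+-\tilde f_2^-}{2}.$$
These affine functions tend to $\ell_1,\dots,\ell_4$ as $\delta\to0$. For small $\delta$ they have a unique common zero $r^*=(a^*,b^*)$, and $r^*\to0$.

Suppose the claim about $b$ fails for all $\delta$ and $\kappa_0$. Then there are $1/n$-perturbations, and points $r_n\in Q\times Q$ at which $b$ moves, with
$$\|b_n-b_n^*\|<\|a_n-a_n^*\|/n .$$
Pass to a subsequence along which the choices $(\beta_1,\beta_2,\beta_3,\sigma)$ are constant and $r_n\to(a,0)$. These choices are optimal for the unperturbed rule at $(a,0)$, so $\hat b=0$ in every $\beta_x$. Since $b$ moves, $\beta_1$ also has $\hat a=0$, and the orthant $\theta$ has label 2. In particular $\|a\|\le\nu$, and (5) excludes $\sigma=3$.

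If $a\ne0$, optimality gives
$$\theta_x\ell_x(a,0)\ge0\quad(x=1,2,3),\qquad\theta_4\ell_4'(a,0)\ge0, \tag{6}$$
which contradicts $(*)$.

If $a=0$, the grid points of all three $\beta_x$ are zero. Optimality for the $n$-th rule then gives, at $r_n$,
$$\theta_x\tilde\ell_x\ge0\quad(x=1,2,3),\qquad \theta_4\big(\tilde\ell_4+\eta(|\tilde\ell_1|-|\tilde\ell_2|)\big)\ge0 .$$
These inequalities are homogeneous in $r_n-r_n^*$. Divide by $\|a_n-a_n^*\|$ and pass to a subsequential limit. We obtain (6) at a point $(a',0)$ with $\|a'\|=1$, again contradicting $(*)$. The claim about $a$ follows in the same way. ∎

## 5 Erasing a Decision

How can herding execute a switching rule when its features are only known approximately? A waiting register must stay exactly still for an unbounded time, so errors cannot be allowed to accumulate. We will spread each move over a *round* of many steps with the same $\sigma$. Within a round, each pattern will impute each hidden value a number of times that depends only on the label $j$. By (3), the net update then lies in one of two fixed planes, whatever the features are.

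The difficulty is that the first step of a round uses the values $\beta_x$, which vary from round to round. The rest of the round must compute the label and then use exactly the values that are left. We first arrange this in an idealized process.

Fix a switching rule. The *work values* are:

- *test values* $(y,\beta)\in X\times B$, where $T_y$ denotes those with first entry $y$;
- *record values* $(\boldsymbol\beta,\sigma)\in B^3\times X$, where $D_\sigma$ denotes those with last entry $\sigma$;
- two *outputs* $1,2$ and two *blanks* $\circ,\ast$.

Take orthonormal vectors $\omega_z$ indexed by the test and record values, and large constants $L,L'$. Give the blanks the vector $v=0$, and put
$$v_{(y,\beta)}=\omega_{(y,\beta)},\qquad v_{(\boldsymbol\beta,\sigma)}=L\omega_{(\boldsymbol\beta,\sigma)}+\sum_y\operatorname{sign}(c_y^\sigma)\,\omega_{(y,\beta_y)},\qquad v_j=-L'\sum_{j(\boldsymbol\beta,\sigma)=j}\omega_{(\boldsymbol\beta,\sigma)}.$$

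A round has $N$ *slots*, and $\sigma$ and $c=c^\sigma$ are fixed throughout it. In each slot every pattern $x$ picks a work value $z_x$. A *scratch vector* $u$, initially zero, then gains $\sum_xc_xv_{z_x}$. In slot 1, pattern $x$ picks $(x,\beta_x)$. In later slots it picks from a menu, taking any value whose *scratch score* $\langle u,v_z\rangle$ is within $\mu/2$ of the best on that menu.

A later slot is either *open* or *owned*. In an open slot every menu contains all work values. An owned slot has an owner in $X$ and three preassigned menus, none containing $\ast$. These menus apply if $\sigma$ is the owner. Otherwise all three patterns pick $\ast$.

The slots after the first are listed below. A menu that is not mentioned is $\{\circ\}$. To *lead* a pattern through a set means to offer it the elements one at a time, as one-element menus.

**S1.** For each owner $\sigma$, one slot in which $\sigma$ has menu $D_\sigma$.

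**S2.** $K$ open slots.

Then, for each owner $\sigma$ in turn, come S3–S6.

**S3.** $|B|^3-1$ slots in which $\sigma$ has menu $D_\sigma$. After them, the other two patterns are led through $D_\sigma$.

**S4.** $|B|-1$ slots in which $\sigma$ has menu $T_\sigma$.

**S5.** For each $y\ne\sigma$, $2|B|-1$ slots in which $\sigma$ and $y$ take turns having menu $T_y$, starting with $\sigma$.

**S6.** Pattern $\sigma$ is led through the record values outside $D_\sigma$. Each $y\ne\sigma$ is led through the test and record values outside $T_y\cup D_\sigma$.

The three owners have equally many slots, and $N-K$ does not depend on $K$.

**Lemma 2:** For suitable $L$ and $L'$, the following holds for all $\boldsymbol\beta$ and $\sigma$. Every pattern uses each test and record value exactly once, and uses the output $j(\boldsymbol\beta,\sigma)$ in every open slot. It uses each blank a number of times that is independent of the pattern, of $\boldsymbol\beta$ and of $\sigma$.

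**Proof:** Slots owned by patterns other than $\sigma$ do not change $u$. After slot 1,
$$u=\sum_yc_y\,\omega_{(y,\beta_y)}. \tag{7}$$

In S1, the record $(\boldsymbol\beta',\sigma)$ has scratch score $\sum_y|c_y|\,\mathbb 1[\beta'_y=\beta_y]\in[0,2]$. The correct record wins by at least $\mu$, so $\sigma$ picks it.

In S2, the correct output has scratch score $|c_\sigma|LL'$ and the other output has score 0. The remaining scores do not depend on $L'$. For large $L'$ all three patterns pick the correct output. Since $\sum_xc_x=0$, this leaves $u$ unchanged.

In S3, recall that $c_\sigma<0$. A record that $\sigma$ has used has score at most $2-\mu L^2$. An unused one has score at least $-3|B|^3$. If $\mu L^2\ge3|B|^3+3$, pattern $\sigma$ therefore uses each remaining record once. When the other two patterns have passed through $D_\sigma$, all record contributions cancel and (7) holds again.

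In S4, used values have score $c_\sigma\le-\mu$ and unused values have score 0. So $\sigma$ exhausts $T_\sigma$.

In S5, a value of $T_y$ has score $p_y\ge\mu$ if only $y$ has used it. It has score $0$ if neither pattern has used it, and score $p_y+p_\sigma-1\le-\mu$ if both have. By induction, $\sigma$ always picks the single value that only $y$ has used, and $y$ then picks a fresh one. Both exhaust $T_y$.

S6 supplies the remaining test and record values. The statement about blanks follows because the owners have equally many slots. ∎

## 6 A Clock

It remains to enforce the menus and to keep $\sigma$ fixed during a round. We insert two *ticks* after every slot. The first tick detects which slot has just been played, and in doing so displaces the weights by a large amount. The second tick must undo this displacement. That is delicate, because the data term in (3) reinforces the hidden values just imputed. The next lemma provides the required negative feedback.

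**Lemma 3:** There are vectors $h_1,h_2,h_3\in\mathbb R^3$ and a compact neighborhood $\Pi$ of $p^\circ$ with the following property. For $p\in\Pi$, the vectors $\bar h^\sigma=\sum_x|c_x^\sigma|h_x$ satisfy
$$\langle\bar h^\sigma,h_\sigma\rangle>-\langle\bar h^\sigma,h_x\rangle>0\qquad\text{for all }x\ne\sigma .$$

**Proof:** It suffices to treat $p=p^\circ$. Let $H$ have unit diagonal, and let $H_{xy}=2p_z-1$ whenever $\{x,y,z\}=X$. Its $2\times2$ principal minors are positive and its determinant is $16p_1p_2p_3$. So $H$ is positive definite. For $\{\sigma,x,y\}=X$ we compute
$$\sum_z|c_z^\sigma|H_{zx}=(p_x+p_y)(2p_y-1)+p_x+p_y(2p_\sigma-1)=0,\qquad\sum_z|c^\sigma_z|H_{z\sigma}=4p_xp_y .$$
Take the $h_x$ to have Gram matrix $H-\gamma I$, with $\gamma>0$ small. Then $\langle\bar h^\sigma,h_x\rangle=-\gamma p_x$ and $\langle\bar h^\sigma,h_\sigma\rangle=4p_xp_y-\gamma(1-p_\sigma)$. ∎

We shrink $\Pi$ so that all $p_x\ge\mu$ on it. Given a feature table and two count functions $n_1,n_2:Z\to\{0,1,2,\dots\}$, define linear maps $G_j:\mathbb R^3\to\mathbb R^d$ by
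$$G_je_x=\sum_zn_j(z)\,g(x,z),\qquad\text{and put}\quad G(a,b)=G_1a+G_2b. \tag{8}$$

**Proposition 2:** Let a switching rule and $\delta,\varepsilon>0$ be given. There exist $Z$, $d$, a table $g^\circ$, a weight $w^\circ$, counts $n_1,n_2$ with a common total $\tau$, and a set $Z_1$ with $n_1(Z_1)\ge(1-\varepsilon)\tau$ and $n_2(Z_1)=0$, such that the following holds for all $g$ near $g^\circ$ and all $\xi$ near $w^\circ$.

(i) The map $G$ is injective on $R\times R$, and $G_1p\ne G_2p$ for $p\in\Pi$.

(ii) There is a $\delta$-perturbation of the rule, depending only on $g$ and $\xi$, which herding executes. That is, for $p\in\Pi$ and $r\in Q\times Q$, the $\tau$ herding steps from $\xi+Gr$ end at $\xi+Gr'$, where $r'$ results from one move of the perturbed rule. If this move has pattern $\sigma$ and label $j$, then all $\tau$ pseudo-samples have visible part $\sigma$, and every pattern imputes each $z$ exactly $n_j(z)$ times.

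**Proof:** *The features.* Choose $K$ with $K/N\ge1-\varepsilon$, and put $\tau=3N$. The weight space is the orthogonal sum of

- two bias directions, with unit vectors $\iota$ and $\iota'$;
- the scratch space spanned by the $\omega_z$;
- copies of $\mathbb R^3$ named $\mathrm{reg}\,1$, $\mathrm{reg}\,2$, $\mathrm{flag}$, $\mathrm{ptr}\,i$ for $2\le i\le N$, and $\mathrm{osc}\,i$ for $1\le i\le N$.

A superscript places a vector in the named copy. Terms in $\mathrm{ptr}\,1$ and $\mathrm{ptr}\,(N+1)$ are read as zero. Put $w^\circ=\iota+\iota'$, and identify $r$ with $a^{\mathrm{reg}\,1}+b^{\mathrm{reg}\,2}$. We use scales $S_1\ll S_2\ll\dots\ll S_6$, each sufficiently large given the previous ones. Constants in $O(\cdot)$ do not depend on these scales.

For a work value $z$, define $q(x,z)$ in the span of $\iota$ and the registers as follows. For $z=(x,\beta)$, choose it so that $\langle\iota+r,q(x,z)\rangle=f_{x,\beta}(r)$. For output $j$, let $q(x,j)=-C\iota+e_x^{\mathrm{reg}\,j}/K$. In all other cases let $q(x,z)=-C\iota$. Here $C>\max|f_{x,\beta}|+\max\|r\|+2$, with maxima over $Q\times Q$.

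For an owned slot $i$, let $o(i)$ be its owner. Let $\varphi_i(x,z)$ be $0$ on the preassigned menu of $x$, $-2$ for $z=\ast$, and $-1$ otherwise. For an open slot let $\varphi_i=0$, with $o(i)$ arbitrary. The work values have features
$$g^\circ(x,z)=S_1v_z+e_x^{\mathrm{flag}}+\Big[q(x,z)-\frac1{S_4}\sum_{i=2}^N\big(S_3e_x+S_2\varphi_i(x,z)e_{o(i)}\big)^{\mathrm{ptr}\,i}\Big]. \tag{9}$$
Call the bracket the *light part*. It has norm $O(1)$. Summed with the multiplicities of Lemma 2, the light parts of pattern $x$ give $e_x^{\mathrm{reg}\,j}+\zeta_x$, where $\zeta_x=O(1)$ does not depend on $j$.

For each slot $i$ we add two *tick values* $(i,\pm)$, with features
$$g^\circ(x,(i,\pm))=m_{i,x}-\tfrac{\mu}{2}S_5\,\iota'\pm\big(S_5k_{i,x}+S_6h_x^{\mathrm{osc}\,i}\big), \tag{10}$$
where
$$k_{1,x}=\big(1+\tfrac\mu8\big)e_x^{\mathrm{flag}},\qquad k_{i,x}=e_x^{\mathrm{flag}}+\frac{\mu}{4S_4}e_x^{\mathrm{ptr}\,i}\quad(i\ge2),$$
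$$2m_{i,x}=-e_x^{\mathrm{flag}}-S_4e_x^{\mathrm{ptr}\,i}+S_4e_x^{\mathrm{ptr}\,(i+1)}-\mathbb 1[i=N]\,\zeta_x .$$
For an open slot $i$, we replace each $(i,\pm)$ by two values $(i,\pm,j)$, $j=1,2$, whose features are (10) plus $S_1v_j$.

The set $Z$ consists of the work values and the tick values. Let $n_j$ give the work values their multiplicities from Lemma 2. Let it give every tick value multiplicity one, except that those carrying the other label get zero. Let $Z_1$ consist of output 1 and the ticks $(i,\pm,1)$. Then $n_1(Z_1)=3K$ and $n_2(Z_1)=0$.

Summing (9) and (10) shows that at $g^\circ$, the vector $G_je_x$ equals $e_x^{\mathrm{reg}\,j}$ plus a vector that is independent of $x$ and orthogonal to the registers. Hence $Gr=r$ at $g^\circ$, and (i) holds near $g^\circ$.

*Nearly optimal runs.* Call a run *nearly optimal* if the maximizations (1) and (2) are each solved to within 1. We claim that every nearly optimal run of $g^\circ$ from $w^\circ+r$ plays the round of Section 5. Each slot is followed by its two ticks, and $\sigma$ is constant.

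At the first step, the value $(x,\beta)$ has score $f_{x,\beta}(r)$ for pattern $x$. All other values score lower by more than 1. So each $x$ picks some $(x,\beta_x)$, and some $\sigma$ is sampled. Put $c=c^\sigma$.

We show by induction that just before slot $i$,
$$w=w^\circ+r+S_1u+S_4c^{\mathrm{ptr}\,i}+\Delta, \tag{11}$$
where $\Delta=O(1)$ is the accumulated contribution of the light parts. This holds for $i=1$.

*The slot.* Let $i\ge2$. At (11), every tick value has score at most
$$\big(-\tfrac\mu2+\tfrac\mu4+O(1/S_4)\big)S_5+O(S_4^2).$$
A work value has the much larger score
$$-S_3c_x-S_2c_{o(i)}\varphi_i(x,z)+S_1^2\langle u,v_z\rangle+O(1).$$
The first term makes $\sigma$ the sampled pattern, since $c_\sigma$ is the only negative entry of $c$. The second term enforces the preassigned menus when $o(i)=\sigma$, and forces $\ast$ when the slot has another owner. The third term makes the choice optimal for the scratch score to within $\mu/2$. So the slot is played as in Section 5.

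*The first tick.* After slot $i\ge1$ the flag equals $c$. The ticks of slot $i'$ now have scores
$$S_5\big(-\tfrac\mu2\pm\lambda_{i'}c_x+O(1/S_4)\big)+O(S_4^2).$$
Here $\lambda_1=1+\mu/8$, $\lambda_i=1+\mu/4$ if $i\ge2$, and $\lambda_{i'}=1$ otherwise. Work values have scores $O(S_3)$. Since $|c_x|\ge\mu$, every $x$ picks a tick of slot $i$, with the sign of $c_x$. Pattern $\sigma$ is sampled because $|c_\sigma|\ge|c_x|+\mu$ for $x\ne\sigma$.

*The second tick.* The first tick puts $S_6\bar h^\sigma$ into $\mathrm{osc}\,i$ and changes the other coordinates by $O(S_5)$. The ticks of slot $i$ now have scores $\pm S_6^2\langle\bar h^\sigma,h_x\rangle+O(S_5^2)$. All other scores are $O(S_5^2)$. By Lemma 3, every $x$ picks the sign opposite to its previous one, and $\sigma$ is sampled again.

For an open slot, the scores of $(i,\pm,1)$ and $(i,\pm,2)$ differ by exactly $S_1^2\langle u,v_1-v_2\rangle$. At both ticks all patterns therefore pick the correct label, and $u$ does not change.

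The signed terms of (10) cancel over the two ticks, so together they add $2\sum_xc_xm_{i,x}$. This clears the flag and advances the pointer. For $i<N$ it gives (11) for $i+1$. By Lemma 2, each pattern has imputed each $z$ exactly $n_j(z)$ times after $\tau$ steps, where $j=j(\boldsymbol\beta,\sigma)$. The claim is proved.

*Perturbing the features.* There are finitely many sequences of at most $\tau$ choices. Along any fixed sequence, all scores depend continuously on $(g,\xi,p,r)$. So for $(g,\xi)$ near $(g^\circ,w^\circ)$, the scores starting from $\xi+Gr$ are within $1/2$ of those of $g^\circ$ starting from $w^\circ+r$. This is uniform in $p\in\Pi$ and $r\in Q\times Q$.

The exact herding choices for $g$ thus form a nearly optimal run for $g^\circ$. They have constant $\sigma$ and multiplicities $n_j$. By (3) and (8), their net update is exactly
$$\sum_xc_x^\sigma\sum_zn_j(z)\,g(x,z)=G_jc^\sigma .$$
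Finally, the first step chooses $\boldsymbol\beta$ and $\sigma$ by maximizing the affine functions $r\mapsto\langle\xi+Gr,\,g(x,(x,\beta))\rangle$. These do not involve $p$. For $(g,\xi)$ near $(g^\circ,w^\circ)$ they form a $\delta$-perturbation of the rule. ∎

## 7 Failure of Ergodicity

**Proof of the Theorem:** Apply Proposition 2 to the rule and the $\delta$ of Proposition 1, and put $\pi_j=n_j/\tau$.

Let $V$ be the orthogonal complement of $R\times R$ in weight space. It contains $w^\circ$. For $g$ near $g^\circ$, the map $(\xi,r)\mapsto\xi+Gr$ from $V\times(R\times R)$ to $\mathbb R^d$ is a linear isomorphism close to the identity. Choose neighborhoods $\mathcal G$ of $g^\circ$ and $U$ of $w^\circ$ so small that Proposition 2 applies to the coordinates $(\xi,r)$ of every $w_0\in U$, with $r\in Q\times Q$.

Fix $g$ and $\xi$. By Propositions 1(i) and 2, herding executes one and the same perturbed rule forever. In particular, the weights are bounded.

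Let $\Lambda=R\cap\mathbb Z^3$ and $\mathbb T=R/\Lambda$. The three vectors $c^\sigma$ represent the same element $\alpha\in\mathbb T$. Its multiples are dense when $p$ is generic, and it has finite order when $p$ is rational.

Every nonzero point of $\Lambda$ has a coordinate at most $-1$. For $a\in Q$, the point $a-a^*$ is therefore at distance at least $\mu/4$ from $\Lambda\setminus\{0\}$. Since $Q$ is bounded, $\rho(a-a^*)$ and $\|a-a^*\|$ agree up to a constant factor. The same holds for $b$. By Proposition 1(ii), the pair $(a-a^*,b-b^*)$ runs an $\alpha$-race on $\mathbb T$, with a $\kappa$ that does not depend on $p$.

Suppose $t_j$ of the first $t$ rounds have label $j$. Register $j$ is bounded, so $p_xt_j+O(1)$ of these rounds have pattern $x$. For $t\tau\le T<(t+1)\tau$ this gives
$$\hat P_T=\frac{t_1}{t}\,p\otimes\pi_1+\frac{t_2}{t}\,p\otimes\pi_2+O(1/t). \tag{12}$$
Likewise, both feature averages equal $(t_1G_1p+t_2G_2p)/(t\tau)+O(1/t)$.

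By Lemma 1(a), for almost every starting $r$ the ratio $t_1/t$ has lower limit 0 and upper limit 1. Its increments tend to zero, so its limit points fill $[0,1]$. Since $G_1p\ne G_2p$, Fubini's theorem over $\xi$ proves (a).

For (b), the point $(a^*,b^*)$ does not depend on the data. All datasets with $p^{(n)}\in\Pi$ therefore give races with the same starting point. By Lemma 1(b), for almost every $r$ and each $j$ there are infinitely many $n$ for which all but finitely many rounds have label $j$. Equation (12) and Fubini's theorem finish the proof. ∎

The questions of [13] about attractors and invariant measures have the following answers for these models. Write $F$ for the herding map.

**Corollary:** Let $g\in\mathcal G$ and let $p\in\Pi$ be generic.

(i) For each $w_0\in U$, the initial weights in $U$ whose limit sets meet the limit set of $w_0$ form a null set.

(ii) On $U$, every $F$-invariant probability measure is singular with respect to volume.

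(iii) If $\Omega\supset U$ is bounded and measurable and $F(\Omega)\subset\Omega$, then the volume of $F^n(\Omega)$ decreases strictly at every step. In particular, $F$ does not reach its attractor in finite time.

**Proof:** An orbit from $w_0\in U$ stays in the closed set $w_0+G(R\times R)+Y$, where $Y$ is the finite set of all sums of at most $\tau$ updates. If two limit sets meet, the initial weights differ by an element of $G(R\times R)+Y-Y$. This set is null, which proves (i).

By Birkhoff's theorem, an invariant probability measure gives zero mass to the points with divergent state frequencies. These points have full volume in $U$, which proves (ii).

If $F^n(\Omega)$ and $F^{n+1}(\Omega)$ had equal volume, the piecewise translation $F$ would preserve volume on $F^n(\Omega)$. Frequencies would then converge almost everywhere on that set. Preimages of null sets under $F$ are null, so they would also converge almost everywhere on $U$. This contradicts the Theorem and proves (iii). ∎

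## 8 Fractal Attractors

One question of [13] remains: can the attractor be fractal? If we give up robustness, a short argument shows that it can, even without hidden variables.

An interval translation map is a map of $[0,1)$ into itself that is a translation on each of finitely many intervals. Let $\alpha\in(\frac14,\frac13)$ solve $\alpha^3-\alpha^2-3\alpha+1=0$. Consider the map that adds $\alpha$ on $[0,1-\alpha)$, adds $\alpha^2$ on $[1-\alpha,1-\alpha^2)$, and adds $\alpha^2-1$ on $[1-\alpha^2,1)$. Its attractor, the closure of the intersection of its forward images, is a Cantor set of Hausdorff dimension $0.6635\ldots$ [3, 4].

**Proposition 3:** For every interval translation map there is a fully observed herding system with an open set of weights that is a union of parallel segments, such that the first return map of herding to each segment is the given map, apart from breakpoints and endpoints.

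**Proof:** The map is computed by a finite looping program with one real variable $y$ and two kinds of instruction: add a constant, and branch on the sign of $y$. At a branch we may assume $|y|\le1$.

Take orthonormal vectors $e$ and $e_q$, with one $e_q$ for each program node $q$. Let the data consist of one extra state with zero features. Herding then subtracts the feature vector of the best state. We represent node $q$ and value $y$ by $w=Me_q+ye+\xi$, where $M$ is large, $\xi\perp e$ and $\|\xi\|<1/M$.

For "add $\gamma$ and go from $q$ to $q'$", use one state with feature $M(e_q-e_{q'})-\gamma e$. For a branch from $q$ to $q_\pm$, use two states with features $M(e_q-e_{q'})\pm3e$, where $q'$ is a new node. Give $q'$ two states with features $M(e_{q'}-e_{q_\pm})\mp3e$.

The states of the current node have score $M^2+O(1)$, and all other scores are bounded above independently of $M$. At a branch the two scores differ by exactly $6y$. The sign of $y$ is thus selected, and $y$ becomes $y\mp3$. At $q'$ the matching state wins by at least $10$. It restores $y$ and moves to $q_\pm$. So herding runs the program for every such $\xi$. ∎

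For the map above, the attractor of each segment is a finite union of translates of the Cantor set, and has the same non-integer dimension.

## 9 Discussion

Moment matching does not make herding with hidden variables a sampler. The averages that define its predictions can fail to exist, and small noise on the features or on the initial weights does not restore them. An ergodic theorem for herding must use specific structure of the model, since genericity is not enough.

The result has limits. The models are constructed, and they have three visible patterns and a large hidden alphabet. The initial weights range over an open set, which is not the whole space. The visible marginal does converge to $p$, so it is the hidden representation that fails. We do not impose the condition used in [13] to prove boundedness, that every direction in weight space gives two data cases different energies. It fails for $g^\circ$, and boundedness is known without it [8]. Finally, the updates (3) obey the relation $\sum_\sigma p_\sigma c^\sigma=0$, so our maps are not generic among all piecewise translations. Volk's question about those [11] is a different one.

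The dimension count of Section 4 is specific to three patterns. We do not know whether divergence can persist for generic data on four or more patterns, or whether it occurs in restricted Boltzmann machines.

## References

[1] M. Andersson and P.-A. Guihéneuf. Historic behaviour vs. physical measures for irrational flows with multiple stopping points. arXiv:2010.08945, 2020.

[2] F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *International Conference on Machine Learning*, 2012.

[3] M. Boshernitzan and I. Kornfeld. Interval translation mappings. *Ergodic Theory and Dynamical Systems*, 15:821–832, 1995.

[4] H. Bruin and S. Troubetzkoy. The Gauss map on a class of interval translation mappings. *Israel Journal of Mathematics*, 137:125–148, 2003.

[5] Y. Chen and M. Welling. Herding as a learning system with edge-of-chaos dynamics. arXiv:1602.03014, 2016.

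[6] D. Coates and S. Luzzatto. Persistent non-statistical dynamics in one-dimensional maps. arXiv:2302.11411, 2023.

[7] K. Drach, L. Staresinic, and S. van Strien. Topological prevalence of finite type interval translation maps. arXiv:2605.00186, 2026.

[8] A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. In *Advances in Neural Information Processing Systems*, pages 694–702, 2010.

[9] S. Kiriki and T. Soma. Takens' last problem and existence of non-trivial wandering domains. *Advances in Mathematics*, 306:524–588, 2017.

[10] F. Takens. Orbits with historic behaviour, or non-existence of averages. *Nonlinearity*, 21:T33–T36, 2008.

[11] D. Volk. Attractors of piecewise translation maps. arXiv:1708.03780, 2017.

[12] M. Welling. Herding dynamical weights to learn. In *International Conference on Machine Learning*, 2009.

[13] M. Welling. Herding dynamic weights for partially observed random field models. In *Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2605.
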